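# Linear Sample Complexity for Learning Noisy Low-Rank Polynomials on the Hypercube and under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low-rank polynomial regression, one learns $f^\star(x)=P(u_1^\top x,\dots,u_k^\top x)$ from labels $y_j=f^\star(x^{(j)})+\eta_j$, where the directions $u_i\in\mathbb R^d$ and the degree-$p$ link $P$ are unknown. For fixed $k,p$ the model has $O(d)$ parameters. Known polynomial-time algorithms with nearly linear sample size for general $p$ rely on Gaussian inputs, while polynomial regression on the Boolean hypercube uses order $d^p$ samples. We prove that $O(d)$ samples and $d^{O(p)}$ time suffice on the hypercube, and more generally for i.i.d. coordinates from any fixed law with finite moments. The sample size has no logarithmic factor and does not depend on the target accuracy. No incoherence or non-degeneracy is assumed. One sample serves all targets and all noise vectors, and the error is bounded by a constant times an upper quantile of $|\eta_j|$. This gives recovery to any accuracy when a small constant fraction of the labels is corrupted, as well as constant-factor agnostic learning. Reducing the exponent of the running time to $o(p)$ would do the same for learning juntas and sparse noisy parities.

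## 1 Introduction

Let $\mu$ be a probability law on $\mathbb R$, and let $x^{(1)},\dots,x^{(n)}$ be independent draws from $\mu^{\otimes d}$. A *polynomial of rank $k$ and degree $p$* is a function
$$f^\star(x)=P(u_1^\top x,\dots,u_k^\top x),\qquad u_1,\dots,u_k\in\mathbb R^d,\quad \deg P\le p .$$
Given the labels
$$y_j=f^\star(x^{(j)})+\eta_j,\qquad j\in[n],\tag{1.1}$$
we seek a function close to $f^\star$ in $L_2(\mu^{\otimes d})$. The model covers phase retrieval, multi-index models with polynomial links, and polynomial networks with $k$ units in the first layer. We regard $k,p,\mu$ as fixed and $d$ as large.

Regression on all monomials takes $d^{O(p)}$ time and order $d^p$ samples, although $O(d)$ samples suffice statistically. Chen and Meka [5] asked whether a linear sample size can be achieved efficiently, and they obtained a nearly linear one for Gaussian inputs. They set aside the hypercube $\{\pm1\}^d$ because the model then contains juntas, so the exponent of the running time is expected to grow with $k$ and $p$. That obstruction concerns time only. It leaves open whether the time $d^{O(p)}$ of plain regression is enough to learn from $O(d)$ samples. To our knowledge, this was unknown on the hypercube for every $p\ge3$.

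We answer this question affirmatively for every $\mu$ with finite moments. For $z\in\mathbb R^n$, define the upper quantile
$$\mathrm{qt}_\beta(z)=\min\{\nu\ge0:\ \#\{j:|z_j|>\nu\}\le\beta n\}.$$
Theorem 4 gives constants $C,\beta>0$ and a deterministic algorithm with the following guarantee. If $n\ge Cd$, then with high probability its $T$-th iterate satisfies
$$\|f_T-f^\star\|_2\le C\big(\mathrm{qt}_\beta(\eta)+2^{-T}\|f^\star\|_2\big)\tag{1.2}$$
for all $f^\star$ and all $\eta$ simultaneously. Each iteration costs $O(nd^{2p+1})$ operations. As in [5], the constants are not explicit.

### 1.1 Related Works and Our Contributions

#### 1.1.1 Gaussian Inputs

The algorithm of [5] uses $O(d\,(\log d)^{O(p)}\log^2(1/\varepsilon))$ noiseless samples for accuracy $\varepsilon$. Its constant depends on a non-degeneracy parameter, which measures how far $f^\star$ is from having smaller rank. Later work treats wider classes of Gaussian multi-index models [6, 7], with sample sizes that grow with the accuracy. For a single index and a known link, [3] considers spherically symmetric and approximately Gaussian inputs.

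Our result needs no rotational symmetry. Even for Gaussian inputs, it removes the logarithms, the dependence on $\varepsilon$ and the non-degeneracy condition from the sample bound of [5]. In that case, however, our algorithm is slower than theirs, which runs in time $\tilde O(d^3)$.

#### 1.1.2 Boolean Inputs

Juntas on $p$ variables can be learned from $O(\log d)$ samples, and the known algorithms take time $d^{\Omega(p)}$ [17, 21]. Eskenazis and Ivanisvili [9] learn bounded low-degree polynomials from $O(\log d)$ samples at fixed accuracy. Their error is measured relative to the supremum norm. For $(d^{-1/2}\sum_ix_i)^p$, this norm exceeds the $L_2$ norm by a factor of order $d^{p/2}$.

Our class contains juntas, dense polynomials, and products of the two. In such a product, the influential coordinates may have no large Fourier coefficient, so the two kinds of structure have to be found together.

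#### 1.1.3 Degree Two

Phase retrieval from $O(d)$ sub-Gaussian measurements is analyzed in [4, 12, 13]. These works assume either a fourth moment condition, which excludes the hypercube, or a signal without large coordinates. Variants of factorization machines are treated in [14]. We need neither condition and allow any degree. On the hypercube, our result also covers higher-order factorization machines [2].

#### 1.1.4 Techniques

We embed low-rank polynomials in a class whose coefficient tensors agree with low-rank tensors away from the diagonals. The algorithm then alternates between learning the residual to constant relative accuracy and restoring the rank. The second step keeps every residual in a family with $O(d)$ parameters, so the same sample can be reused indefinitely.

The filter that finds dense directions is adapted from [5]. Separating influential coordinates from a nearly Gaussian remainder is familiar from regularity lemmas and invariance principles [8, 16]. Iterations with approximate projections appear in [11], and hashing a masked matrix into fully observed blocks appears in [18]. We also use the small-ball argument of [15] and, as in [4], clipped responses.

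Two ingredients are new. The first is a relative-error rank reduction for tensors with missing diagonals that needs no incoherence (Theorem 2). The second is a Gaussian approximation with bounded coefficients, valid however ill-conditioned the original representation is (Lemma 2).

### 1.2 Summary

Table 1 compares polynomial-time guarantees for fixed $k$ and $p$.

| | Inputs | Targets | Samples |
|---|---|---|---|
| regression | hypercube | all of degree $p$ | $\tilde O(d^p)$ |
| [12, 13] | sub-Gaussian, including the hypercube | $\lvert u^*x\rvert^2$, $u$ not spiky | $O(d)$ |
| [5] | Gaussian | rank $k$, non-degenerate, noiseless | $O(d(\log d)^{O(p)}\log^2\frac1\varepsilon)$ |
| this paper | $\mu^{\otimes d}$, including the hypercube | all of rank $k$, arbitrary noise | $O(d)$ |

*Table 1: Sample sizes for learning low-rank polynomials.*

#### 1.2.1 Outline

Section 2 fixes notation and collects standard estimates. Section 3 develops the algorithm, proves the error bounds and discusses optimality. Section 4 concludes. Supporting lemmas are proved in the appendices.

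## 2 Notations and Preliminaries

### 2.1 Notations

The law $\mu$ is known, is not a point mass, and has finite moments of all orders. We write $x\sim\mu^{\otimes d}$ and identify functions that agree almost surely. The $L_q$ norm of a random variable is $\|\cdot\|_q$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We let $\mathrm{cl}_D$ denote clipping to $[-D,D]$.

Constants may depend on $\mu$, $p$ and the fixed parameters of a statement, but never on $d$ or $n$. The word "bounded" has the same meaning. Running times count real arithmetic operations, with exact matrix decompositions at their usual cost.

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $\mu$, and let $\ell\le p$ be the number of them with degree in $[1,p]$. A *feature* is a pair $\iota=(i,a)\in[d]\times[\ell]$, and $i$ is its *site*. Put $X_\iota=\phi_a(x_i)$. Then $X\in\mathbb R^{d\ell}$ is centered and isotropic. On the hypercube, $\ell=1$ and $X=x$.

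For a set $A$ of sites, $\bar A$ is its complement. We write $\mathbb R^A$ for the vectors supported on features with sites in $A$, and $v|_A$ for the orthogonal projection of $v$ onto $\mathbb R^A$.

The letters $S,J$ always denote sets of features with distinct sites, and $\underline S$ is the set of sites of $S$. The products $X_S=\prod_{\iota\in S}X_\iota$ are orthonormal. We set
$$\mathcal M=\operatorname{span}\{X_S:|S|\le p\},\qquad g[S]=\mathbb E\,gX_S .$$
The space $\mathcal M$ contains all polynomials of degree at most $p$. Let $\mathcal B$ be the orthonormal family of products $\prod_i\phi_{a_i}(x_i)$ with at most $2p$ nonconstant factors, each of degree at most $2p$. Its span contains the product of any two members of $\mathcal M$.

For a square-integrable random variable $\psi$, let $M(\psi)$ be the matrix with entries $\mathbb E\,\psi X_\iota X_{\iota'}$ when the sites of $\iota,\iota'$ differ, and $0$ otherwise. Bessel's inequality gives
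$$\|M(\psi)\|_F\le\sqrt2\,\|\psi\|_2.\tag{2.1}$$
The orthonormal multivariate Hermite polynomials are denoted by $\mathsf h_\alpha$.

**Definition 1.** For a subspace $W\subseteq\mathbb R^{d\ell}$, let $\mathcal F(W)$ consist of those $f\in\mathcal M$ for which there are symmetric tensors $F_q\in W^{\otimes q}$, $0\le q\le p$, with $f[S]=F_{|S|}(S)$ for all $S$. Let $\mathcal F_r$ be the union of the spaces $\mathcal F(W)$ with $\dim W\le r$.

Equivalently, $f[S]$ is a symmetric multilinear form evaluated at vectors $w_\iota\in\mathbb R^r$, $\iota\in S$, with one form for each size $|S|$. Hence $f(x)$ is a polynomial of bounded degree in $x$ and $O(d)$ parameters. We also have $\dim\mathcal F(W)\le\binom{r+p}{p}$ and $\mathcal F_r+\mathcal F_{r'}\subseteq\mathcal F_{r+r'}$. Entries of $F_q$ with a repeated site do not enter $f$, and they can be much larger than $\|f\|_2$.

### 2.2 Moments and Uniform Convergence

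**Proposition 1.** *If $g$ is a polynomial of degree at most $D$ in $x$ and $q\ge2$, then $\|g\|_q\le C(D,q,\mu)\|g\|_2$.*

*Proof.* The martingale differences of $g$ have the form $\sum_{a\ge1}\phi_a(x_i)g_{i,a}(x_1,\dots,x_{i-1})$, with at most $D$ terms and $\deg g_{i,a}<D$. The inequalities of Burkholder and Minkowski give $\|g-\mathbb Eg\|_q^2\le C\sum_{i,a}\|g_{i,a}\|_q^2$. Since $\sum_{i,a}\|g_{i,a}\|_2^2=\operatorname{Var}g$, induction on $D$ finishes the proof. $\square$

**Proposition 2.** *For each $\rho>0$ there is $C$ such that, if $n\ge Cd$, then*
$$\Big\|\frac1n\sum_jX^{(j)}X^{(j)\top}-I\Big\|\le\rho$$
*with probability at least $0.995$. If $\mu$ has bounded support, the probability is at least $1-2e^{-n/C}$.*

*Proof.* Theorem 1.1 of [20] concerns isotropic vectors that satisfy $\mathbb P(\|\Pi X\|^2>t)\le C't^{-2}$ for all orthogonal projections $\Pi$ and all $t>C'\operatorname{rank}\Pi$. It makes the expected deviation as small as desired once $n/d$ is a large enough constant. Here, independence of the sites gives $\operatorname{Var}\|\Pi X\|^2=O(\operatorname{rank}\Pi)$, so the tail condition follows from Proposition 1 with $q=4$. Markov's inequality proves the first claim. For bounded support, $X$ is sub-Gaussian and [22, Theorem 4.6.1] applies. $\square$

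**Proposition 3.** *Let $\{F_\vartheta\}$ be a family of functions bounded by $C_0$, with at most $C_0d$ real parameters $\vartheta$. Suppose that "$F_\vartheta(x)>z$" is a fixed Boolean combination of at most $C_0$ polynomial inequalities of degree at most $C_0$ in $(\vartheta,x,z)$. For each $\rho>0$ there is $C$ such that, if $n\ge Cd$, then with probability at least $1-e^{-n/C}$,*
$$\sup_\vartheta\Big|\frac1n\sum_jF_\vartheta(x^{(j)})-\mathbb EF_\vartheta\Big|\le\rho .$$

*Proof.* The level sets have VC dimension $O(d)$ by [10, Theorem 2.2]. Their expected uniform deviation is therefore $O(\sqrt{d/n})$ [22, Theorem 8.3.23]. Apply the bounded differences inequality and integrate over $z$. $\square$

## 3 Main Results

### 3.1 Lifting Low-Rank Polynomials

We first place the target in the class of Definition 1. The use of exponentials is related to the duality trick of Saxena [19].

**Theorem 1.** *Every polynomial of rank $k$ and degree $p$ belongs to $\mathcal F_r$ with $r=\binom{k+p}{p}$.*

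*Proof.* Write $f(x)=P(\sum_ix_iz_i)$ with $z_i\in\mathbb R^k$. Let $\mathcal D$ be the algebra of constant-coefficient differential operators acting on $k$-variate polynomials of degree at most $p$. It is commutative and has dimension $r$. Taylor's formula gives
$$f(x)=\Big(\prod_ie^{x_iz_i\cdot\partial}P\Big)(0).$$
The operator $\Theta_i=\mathbb Ee^{x_iz_i\cdot\partial}$ is the identity plus a nilpotent element, so it is invertible in $\mathcal D$. Put $w_{(i,a)}=\Theta_i^{-1}\mathbb E[\phi_a(x_i)e^{x_iz_i\cdot\partial}]\in\mathcal D$. By independence,
$$f[S]=\Big(\prod_{\iota\in S}w_\iota\prod_{i=1}^d\Theta_i\,P\Big)(0).$$
This is a symmetric multilinear form in $(w_\iota)_{\iota\in S}$. $\square$

### 3.2 Rank Reduction without Incoherence

**Theorem 2.** *For every $r$ there are constants $r',K$ and a map $\mathrm{Red}:\mathcal M\to\mathcal F_{r'}$, computable deterministically in $O(d^{p+3})$ operations, such that*
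$$\|\mathrm{Red}(g)-f\|_2\le K\|g-f\|_2\qquad\text{for all }g\in\mathcal M,\ f\in\mathcal F_r .$$

*Proof.* We use Lemma 4, which supplies $O(d^2)$ colorings $[d]=A_1\cup\dots\cup A_{3p}$ of the sites. For every $W$ of dimension at most $r$, one of these colorings has the following property. There are a set $B$ of at most $3pr$ sites and linear maps $R_c:\mathbb R^{A_c}\to W|_{\bar B}$ such that
$$\|R_c\|\le K_0,\qquad R_c(w|_{A_c})=w|_{\bar B}\quad\text{for all }w\in W,\ c\in[3p],\tag{3.1}$$
where $K_0\ge1$ is a constant. A feature takes the color of its site.

For $|S|<p$, let $g_S\in\mathbb R^{d\ell}$ have entries $g[S\cup\{\iota\}]$ at sites outside $\underline S$, and zero elsewhere. For a subspace $V$, define
$$\rho_S(V)=\operatorname{dist}(g_S,V+\mathbb R^{\underline S}),\qquad\Phi(V)=\sum_{|S|<p}\rho_S(V)^2 .$$
We first find a subspace with small $\Phi$, and then turn it into an approximation of $g$.

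Fix $f\in\mathcal F(W)$ with tensors $F_q$, and put $\delta=\|g-f\|_2$ and $F^S=F_{|S|+1}(\cdot,S)\in W$. Each coefficient occurs in at most $p$ of the vectors $g_S$, so
$$\sum_S\big\|(g_S-F^S)|_{[d]\setminus\underline S}\big\|^2\le p\delta^2.\tag{3.2}$$

*Step 1: subspaces from fully observed blocks.* Take a coloring and a set $H$ of at most $18p^3r^2$ sites. For a color $c$ and a set $J$ with $|J|<p$ and $\underline J\subseteq A_c\cap H$, let $\mathcal S(c,J)$ be the family of sets $S$, $|S|<p$, whose features of color $c$ are exactly those of $J$. Let $V^{c,J}\subseteq\mathbb R^{A_c\setminus H}$ be a best-fitting subspace of dimension at most $r$, in the least-squares sense, for the vectors $g_S|_{A_c\setminus H}$, $S\in\mathcal S(c,J)$. Set
$$V_H=\mathbb R^H+\sum_{c,J}V^{c,J}.$$
This space has bounded dimension.

The sets in $\mathcal S(c,J)$ have no site in $A_c\setminus H$. Comparing $V^{c,J}$ with $W|_{A_c\setminus H}$ and using (3.2) twice, we obtain
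$$\sum_{S\in\mathcal S(c,J)}\operatorname{dist}\big(F^S|_{A_c\setminus H},V^{c,J}\big)^2\le4p\delta^2.\tag{3.3}$$
We claim that, for a coloring satisfying (3.1) and a constant $K_1$,
$$\sum_{S:\ \underline S\cap B\subseteq H}\rho_S(V_H)^2\le K_1\delta^2.\tag{3.4}$$

Fix a color $c$, and split each $S$ in this sum as $J\cup S'\cup\{\iota_1,\dots,\iota_t\}$. Here $J$ contains the features of color $c$ with sites in $H$, and $S'$ contains the features of other colors. The sites of $\iota_1,\dots,\iota_t$ lie outside $H$, and hence outside $B$. Group the sets $S$ by $J$, by $t$, and by the set of colors in $S'$. The number of groups is bounded.

For each group, choose distinct colors $c_1,\dots,c_t$ that differ from $c$ and from the colors in $S'$. Since the tensors $F_q$ lie in $W^{\otimes q}$, (3.1) gives
$$F^S=\sum_{\iota'_1,\dots,\iota'_t}\ \prod_{v=1}^tR_{c_v}(\iota_v,\iota'_v)\ F^{J\cup S'\cup\{\iota'_1,\dots,\iota'_t\}},$$
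where $\iota'_v$ ranges over the features of color $c_v$. The sets on the right belong to $\mathcal S(c,J)$, and each of them determines $S'$ and the $\iota'_v$. The tensor product of the maps $R_{c_v}$ has norm at most $K_0^p$. By (3.3), the sum of $\operatorname{dist}(F^S|_{A_c\setminus H},V^{c,J})^2$ over the group is thus at most $4pK_0^{2p}\delta^2$. Summing over groups and colors and using (3.2) proves (3.4).

*Step 2: finding the exceptional sites.* Start with $H=\emptyset$. While $\Phi(V_H)>0$, add to $H$ every site $i$ with
$$\sum_{S:\ i\in\underline S}\rho_S(V_H)^2\ge\frac{\Phi(V_H)}{6pr},$$
and do this for at most $3pr$ rounds. Each round adds at most $6p^2r$ sites.

Suppose the coloring satisfies (3.1) and $\Phi(V_H)>2K_1\delta^2$. By (3.4), more than half of $\Phi(V_H)$ comes from sets with a site in $B\setminus H$, so the round adds such a site. Once $B\subseteq H$, (3.4) bounds all of $\Phi(V_H)$. Therefore one of the subspaces encountered has $\Phi\le2K_1\delta^2$. The algorithm tries every coloring and keeps the subspace $V$ with the smallest $\Phi(V)$. It does not need to know $W$ or $\delta$.

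*Step 3: from the subspace to a function.* Apply Lemma 4 to $V$. From now on, $B,A_c,R_c,K_0$ refer to $V$. The set $B$ is computable from $V$. Define $\mathrm{Red}(g)$ as the orthogonal projection of $g$ onto $\mathcal F(V+\mathbb R^B)$. It remains to show that
$$\operatorname{dist}\big(g,\mathcal F(V+\mathbb R^B)\big)\le C\sqrt{\Phi(V)}.\tag{3.5}$$

Outside $\underline S$, the vector $g_S$ is within $\rho_S(V)$ of a member of $V$. Hence, whenever $S$ avoids the colors that appear in the respective inequality,
$$\begin{aligned}\big\|\big(g_S-R_c(g_S|_{A_c})\big)|_{\bar B\setminus\underline S}\big\|&\le2K_0\rho_S(V),\\ \big\|R_c(g_S|_{A_c})-R_{c'}(g_S|_{A_{c'}})\big\|&\le2K_0\rho_S(V).\end{aligned}\tag{3.6}$$

Fix $J$ with $\underline J\subseteq B$, and fix $q\le p-|J|$. Put $\Gamma(\iota_1,\dots,\iota_q)=g[J\cup\{\iota_1,\dots,\iota_q\}]$ whenever all sites involved are distinct. For a tuple $\mathbf c$ of $q$ distinct colors absent from $J$, define
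$$\Gamma^{\mathbf c}_t(\iota_1,\dots,\iota_q)=\sum_{\iota'_1,\dots,\iota'_t}\ \prod_{v=1}^tR_{c_v}(\iota_v,\iota'_v)\ \Gamma(\iota'_1,\dots,\iota'_t,\iota_{t+1},\dots,\iota_q).$$
The last of these arrays, $\Gamma^{\mathbf c}:=\Gamma^{\mathbf c}_q$, is a full tensor in $(V|_{\bar B})^{\otimes q}$.

Consider the tuples with distinct sites in $\bar B$ and with a prescribed color pattern that avoids $\mathbf c$. On these tuples, $\Gamma_{t-1}^{\mathbf c}-\Gamma_t^{\mathbf c}$ is obtained by applying $R_{c_1}\otimes\dots\otimes R_{c_{t-1}}$ to the errors in the first line of (3.6), with $c=c_t$ and
$$S=J\cup\{\iota'_1,\dots,\iota'_{t-1},\iota_{t+1},\dots,\iota_q\}.$$
Each $S$ occurs at most $p!$ times. Summing over $t$, we see that $\Gamma$ and $\Gamma^{\mathbf c}$ differ on these tuples by at most $C\sqrt{\Phi(V)}$ in Frobenius norm.

Next let $\mathbf c,\mathbf c'$ be two such color tuples with no color in common. Exchanging their entries one at a time and using the second line of (3.6) gives $\|\Gamma^{\mathbf c}-\Gamma^{\mathbf c'}\|_F\le C\sqrt{\Phi(V)}$.

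Now fix $\mathbf c'$. As there are $3p$ colors, every color pattern admits a tuple $\mathbf c$ that avoids the pattern, $\mathbf c'$ and the colors of $J$. Thus $\Gamma^{\mathbf c'}$ approximates $\Gamma$ within $C\sqrt{\Phi(V)}$ on all tuples with distinct sites in $\bar B$. So does its symmetrization $\tilde\Gamma$, because $\Gamma$ is symmetric. The function
$$X_J\sum_{|S|=q,\ \underline S\subseteq\bar B}\tilde\Gamma(S)X_S$$
lies in $\mathcal F(V+\mathbb R^B)$. Indeed, its tensor is a multiple of the symmetrized product of $\tilde\Gamma$ with the coordinate vectors of $J$. Summing over the boundedly many pairs $(J,q)$ proves (3.5).

For each coloring, the singular value decompositions cost $O(d^{p+1})$ operations, which gives the stated running time. $\square$

### 3.3 Learning to Constant Accuracy

We now learn $\Delta\in\mathcal F_r$, $\|\Delta\|_2\le1$, from approximate expectations. The procedure has parameters $\Lambda_1,\Lambda_2\ge1$ and $\tau\in(0,\frac12]$. Put
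$$s_0=\binom{r+p}{p}^2,\qquad\gamma=\tau\Big(1+\frac{2p^2s_0}{\tau}\Big)^{-p},\qquad\kappa(z)=\min\{1,(2-|z|)_+\}.$$
A *test* is a function of $(x,y)$ of one of the forms
$$\begin{aligned}\psi^{(1)}&=\mathrm{cl}_{1/\tau}(y)^2,\\ \psi^{(2)}_{\hat m,V}&=\kappa\big(\hat m(x)/\Lambda_1\big)\,\kappa\big(\|V^\top X\|^2\big)\,\big(1-\kappa(y/\Lambda_2)\big),\\ \psi^{(3)}_{\alpha,V}&=\mathrm{cl}_{1/\tau}(y)\,\mathrm{cl}_{1/\tau}\big(\mathsf h_\alpha(V^\top X)\big).\end{aligned}$$
Here $V$ is a matrix with at most $s_0$ orthonormal columns, $|\alpha|\le p$, and $\hat m$ is a linear combination of at most $\tau^{-4}\gamma^{-2}$ members of $\mathcal B$. Every test is bounded by $\tau^{-2}$ and is $\tau^{-2}$-Lipschitz in $y$.

An *oracle for $\Delta$* receives a test $\psi$, which is evaluated at $y=\Delta(x)$. It reports $\mathbb E\psi\chi$ within $\gamma$ for every $\chi\in\mathcal B$. It also reports a symmetric matrix within $\gamma$ of $M(\psi)$ in operator norm.

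Below, to *guess* means to try all possibilities. The subroutine $\mathrm{Extract}(\psi)$ lists the $\chi\in\mathcal B$ whose reported coefficient has magnitude at least $2\gamma$. It guesses a sublist and returns the sum of its members, weighted by their reported coefficients.

**Procedure Learn.**

1. Set $\hat m=\mathrm{Extract}(\psi^{(1)})$, and let $V$ be the empty matrix.
2. Guess a number of rounds between $0$ and $s_0$. In each round:
   - Obtain the reported matrix for $\psi^{(2)}_{\hat m,V}$, and list its rows of norm at least $2\gamma$.
   - Guess a sublist, and set those rows and the matching columns to zero.
   - Multiply on both sides by $I-VV^\top$, and append to $V$ a unit eigenvector for the largest eigenvalue.
3. Output the orthogonal projection onto $\mathcal M$ of $\sum_{|\alpha|\le p}\mathrm{Extract}(\psi^{(3)}_{\alpha,V})\,\mathsf h_\alpha(V^\top X)$.

With a valid oracle, Bessel's inequality bounds the length of every list by $\tau^{-4}\gamma^{-2}$. We abandon a branch if a list is longer than this or if the largest eigenvalue is not positive. The number of branches is then bounded, whatever the oracle reports.

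**Theorem 3.** *For every $r$ and $\varepsilon\in(0,1)$, the parameters can be chosen depending only on $r,p,\mu,\varepsilon$ so that the following holds. For every $\Delta\in\mathcal F_r$ with $\|\Delta\|_2\le1$ and every oracle for $\Delta$, some output $g$ of Learn satisfies $\|g-\Delta\|_2\le\varepsilon$.*

*Proof.* We choose $\Lambda_1,\Lambda_2$ independently of $\tau$. The symbol $o(1)$ denotes a quantity that tends to zero with $\tau$, uniformly in $d$, $\Delta$ and the oracle. No constant in this proof depends on $\tau$.

Lemma 2 provides a set $B$ of at most $ps_0/\tau$ sites, a matrix $U$ with $s\le s_0$ orthonormal columns in $\mathbb R^{\bar B}$, and a vector $G\sim N(0,I_s)$ with $(x_{\bar B},G)$ independent of $x_B$. It also provides
$$Q=\sum_{|\alpha|\le p}c_\alpha(x_B)\mathsf h_\alpha(G),\qquad c_\alpha\in\mathcal M,\quad\|c_\alpha\|_2\le C,$$
such that $U^\top X-G$ and $\Delta-Q$ are $o(1)$ in every fixed $L_q$. We follow the branch in which each guessed sublist consists of the listed items that involve only sites of $B$.

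*Extraction.* Suppose that $\|\psi-\psi^*\|_2=o(1)$ and $\mathbb E[\psi^*\mid x_B]\in\operatorname{span}\mathcal B$. At most $(1+2p|B|)^{2p}\le(\tau/\gamma)^2$ members of $\mathcal B$ depend only on $x_B$. Extract gives each of them a coefficient within $3\gamma$ of $\mathbb E\psi\chi$. By Bessel's inequality,
$$\big\|\mathrm{Extract}(\psi)-\mathbb E[\psi^*\mid x_B]\big\|_2\le3\tau+\|\psi-\psi^*\|_2=o(1).\tag{3.7}$$
Clipping at $1/\tau$ changes a variable with bounded $L_8$ norm by $o(1)$ in $L_4$. So (3.7) applies to $\psi^{(1)}$ with $\psi^*=Q^2$, and yields
$$\|\hat m-m\|_2=o(1),\qquad m:=\mathbb E[Q^2\mid x_B]=\sum_\alpha c_\alpha^2.$$
Proposition 1 gives $\mathbb Em^2\le C_1$ for a constant $C_1\ge1$. Set $\Lambda_1=12C_1/\varepsilon^2$. Choose $\Lambda_2\ge1$ so that
$$2\Lambda_1\sum_{|\alpha|\le p}\mathsf h_\alpha(z)^2\le\Lambda_2^2\quad\text{for all }s\le s_0\text{ and }z\in\mathbb R^s\text{ with }\|z\|^2\le s_0+3.\tag{3.8}$$

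*One round of filtering.* We maintain the following invariant. After $j$ rounds there is an $s\times j$ matrix $O$ with orthonormal columns such that $\|V-UO\|=o(1)$. Write $Z=O^\top G$ and $\Pi=I-OO^\top$. Then $V^\top X-Z$ is $o(1)$ in every fixed $L_q$. Our branch stops as soon as
$$\|Q-\mathbb E[Q\mid x_B,Z]\|_2\le\varepsilon/2,\tag{3.9}$$
which happens at the latest when $j=s$.

Suppose that (3.9) fails. The current test is within $o(1)$ in $L_2$ of
$$\psi^*=\kappa(m/\Lambda_1)\,\kappa(\|Z\|^2)\,\big(1-\kappa(Q/\Lambda_2)\big).$$
Put $A=\mathbb E[\psi^*(GG^\top-I)]$. Where $\psi^*>0$, we have $m\le2\Lambda_1$, $\|Z\|^2\le2$ and $|Q|>\Lambda_2$. By Cauchy–Schwarz and (3.8), these force $\|\Pi G\|^2>s_0+1$. Hence
$$\operatorname{Tr}(\Pi A\Pi)=\mathbb E\,\psi^*\big(\|\Pi G\|^2-(s-j)\big)\ge\mathbb E\psi^*.\tag{3.10}$$

To bound $\mathbb E\psi^*$ from below, let
$$m'=\mathbb E\big[(Q-\mathbb E[Q\mid x_B,Z])^2\mid x_B\big]\le m.$$
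We have $\mathbb Em'>\varepsilon^2/4$, so the Paley–Zygmund inequality gives $\mathbb P(m'\ge\varepsilon^2/8)\ge\varepsilon^4/(64C_1)$. Also $\mathbb P(m>\Lambda_1)\le\varepsilon^4/(144C_1)$. Thus, with probability at least $\varepsilon^4/(128C_1)$ over $x_B$, both $m\le\Lambda_1$ and $m'\ge\varepsilon^2/8$ hold.

Rotate $\mathbb R^s$ so that $Z$ consists of the first $j$ coordinates. The two conditions place $Q(x_B,\cdot)$ in a compact set of polynomials that does not depend on $\tau$ or $B$. Each polynomial in this set depends on the last $s-j$ coordinates, so it is unbounded on the open cylinder $\{\|Z\|<1\}$. The continuous functional
$$Q\mapsto\mathbb E_G\big[\kappa(\|Z\|^2)(1-\kappa(Q/\Lambda_2))\big]$$
is therefore positive on the set and has a positive minimum there. There are finitely many pairs $(s,j)$. By (3.10), the largest eigenvalue of $\Pi A\Pi$ is at least a constant $c_0>0$ independent of $\tau$.

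We next compare with the matrix used by the procedure. After the guessed rows are removed, every remaining row at a site of $B$ has norm below $2\gamma$. Removing these rows and columns too would change the matrix by at most $4\gamma\sqrt{\ell|B|}=o(1)$. By (2.1), the procedure's matrix is thus within $o(1)$ in operator norm of the $\bar B\times\bar B$ block of $M(\psi^*)$.

By independence, that block is $M(\Psi(G))$, where $\Psi$ is $\psi^*$ averaged over $x_B$. We have $\mathbb E\|\nabla\Psi(G)\|^2\le C$, since $\kappa$ is Lipschitz with compact support and $\mathbb E\|\nabla_GQ\|^2\le p\|Q\|_2^2$. Lemma 3 shows that the block is within $o(1)$ of $UAU^\top$.

After multiplication by $I-VV^\top$, the procedure's matrix is within $o(1)$ of $U\Pi A\Pi U^\top$. Its largest eigenvalue is at least $c_0-o(1)$. The eigenvalue equation shows that the new eigenvector is orthogonal to $V$ and lies within $o(1)$ of a unit vector in the range of $U\Pi$. This extends $O$ by one column. There are at most $s_0$ rounds, so the accumulated error remains $o(1)$.

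*The output.* Once (3.9) holds, write
$$\mathbb E[Q\mid x_B,Z]=\sum_{|\alpha|\le p}c'_\alpha\mathsf h_\alpha(Z),\qquad c'_\alpha=\mathbb E[Q\mathsf h_\alpha(Z)\mid x_B]\in\mathcal M.$$
Apply (3.7) with $\psi^*=Q\mathsf h_\alpha(Z)$. It shows that $\mathrm{Extract}(\psi^{(3)}_{\alpha,V})-c'_\alpha$ is $o(1)$ in $L_2$, and hence in $L_4$ by Proposition 1. Also $\|\mathsf h_\alpha(V^\top X)-\mathsf h_\alpha(Z)\|_4=o(1)$. The sum in the last step of Learn is therefore within $\varepsilon/2+o(1)$ of $\Delta$. Projection onto $\mathcal M$ does not increase this distance. Taking $\tau$ small completes the proof. $\square$

**Remark 1.** The set $B$ grows as $\tau$ decreases, so the eigenvalue bound $c_0$ must not depend on $|B|$. The factor $\kappa(\hat m/\Lambda_1)$ ensures this. Without it, a large label could be explained by a rare value of $x_B$, with no large Gaussian component.

### 3.4 Learning with Arbitrary Noise

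**Theorem 4.** *For every $r,p,\mu$ there are constants $C,\beta>0$ and a deterministic algorithm with the following property. If $n\ge Cd$, then with probability at least $0.99$ over the inputs, simultaneously for all $f^\star\in\mathcal F_r$, all $\eta\in\mathbb R^n$ and all $T\ge0$, the $T$-th iterate computed from (1.1) satisfies*
$$\|f_T-f^\star\|_2\le C\big(\mathrm{qt}_\beta(\eta)+2^{-T}\|f^\star\|_2\big).$$
*Each iteration takes $O(nd^{2p+1})$ operations. If $\mu$ has bounded support, the probability is at least $1-3e^{-n/C}$. With $r=\binom{k+p}{p}$, the statement covers every polynomial of rank $k$ and degree $p$.*

*Proof.* By Proposition 1 and the Paley–Zygmund inequality, there is $\beta_0>0$ such that
$$\mathbb P\big(|g|\ge\tfrac12\|g\|_2\big)\ge5\beta_0\quad\text{for all }g\in\mathcal M.$$
With $K_2=\sqrt{2/\beta_0}$, Chebyshev's inequality gives $\mathbb P(|g|>K_2\|g\|_2)\le\beta_0/2$.

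We fix the remaining constants in order. Take $r'$ and $K\ge1$ from Theorem 2. Take the parameters of Learn from Theorem 3, for rank $r+r'$ and accuracy $\varepsilon=1/(16KK_2)$. Finally take $\beta\le\min\{\beta_0,1/4\}$ from Lemma 5, applied with rank $r+r'$. We work on the event of that lemma.

Define the empirical scale
$$\sigma(f)=\mathrm{qt}_{2\beta_0}\big((y_j-f(x^{(j)}))_{j\in[n]}\big).$$
The algorithm starts at $f_0=0$. If $\sigma_t:=\sigma(f_t)$ is zero, it sets $f_{t+1}=f_t$. Otherwise it runs Learn with the empirical oracle of Lemma 5 on the labels
$$z_j=\frac{y_j-f_t(x^{(j)})}{4\sigma_t}.$$
It then lets $f_{t+1}$ minimize $\sigma$ among $f_t$ and the candidates $\mathrm{Red}(f_t+4\sigma_tg)$, where $g$ ranges over the outputs of Learn. All iterates lie in $\mathcal F_{r'}$, and $\sigma_t$ is nonincreasing.

Let $\nu=\mathrm{qt}_\beta(\eta)$ and $f\in\mathcal F_{r'}$. By Lemma 5(b), at least $4\beta_0n$ inputs satisfy $|f^\star-f|\ge\frac12\|f^\star-f\|_2$, and at most $\beta_0n$ satisfy $|f^\star-f|>K_2\|f^\star-f\|_2$. At most $\beta_0n$ noise entries exceed $\nu$ in magnitude. Hence
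$$\tfrac12\|f^\star-f\|_2-\nu\le\sigma(f)\le K_2\|f^\star-f\|_2+\nu.\tag{3.11}$$

Suppose that $\sigma_t>\nu/\beta$. By (3.11), the function $\Delta=(f^\star-f_t)/(4\sigma_t)\in\mathcal F_{r+r'}$ has norm at most one. Moreover, $|z_j-\Delta(x^{(j)})|\le\beta$ for all but $\beta n$ indices. Lemma 5(a) holds uniformly in $\Delta$, so the empirical oracle is valid even though $f_t$ depends on the sample.

By Theorems 3 and 2, some candidate is within $4K\varepsilon\sigma_t$ of $f^\star$. Using (3.11) again,
$$\sigma_{t+1}\le4KK_2\varepsilon\sigma_t+\nu\le\sigma_t/2 .$$
It follows that $\sigma_T\le\max\{2^{-T}\sigma_0,\nu/\beta\}$. Applying (3.11) to $f_0$ and $f_T$ gives the error bound.

An iteration makes a bounded number of oracle calls, each costing $O(nd^{2p})$, and a bounded number of calls to Red, each costing $O(d^{p+3})$. Eigendecompositions, expansions in the product basis and evaluations of $\sigma$ cost $O(d^3+nd^p)$. Since $n\ge d$, the total is $O(nd^{2p+1})$. The last assertion is Theorem 1. $\square$

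**Remark 2.** If at most $\beta n$ labels are corrupted, even by an adversary who sees the inputs, then $\mathrm{qt}_\beta(\eta)=0$ and $f_T$ converges geometrically to $f^\star$. For general noise, $\mathrm{qt}_\beta(\eta)\le\frac1{\beta n}\sum_j|\eta_j|$.

**Remark 3.** On the hypercube, a factorization machine of order $p$ with $k$ factors per order [2] has coefficients $f[S]=\sum_{l\le k}\prod_{i\in S}w_i^{(|S|,l)}$ for nonempty $S$. It lies in $\mathcal F_{kp}$, so Theorem 4 applies with no condition on the factors.

### 3.5 Learning with Random Noise and Misspecification

As in [4], guarantees for random noise follow from the bound for an arbitrary noise vector. Here the noise may be biased, heavy-tailed and dependent on the input.

**Theorem 5.** *Let the pairs $(x^{(j)},y_j)$ be i.i.d. copies of any $(x,y)$ with $x\sim\mu^{\otimes d}$, and let $n\ge Cd$. Each of the following holds with probability at least $0.98$.*

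*(a) For a fixed $f^\star\in\mathcal F_r$ and a fixed $l>0$,*
$$\|f_T-f^\star\|_2\le C\Big(\big(\tfrac2\beta\,\mathbb E|y-f^\star(x)|^l\big)^{1/l}+2^{-T}\|f^\star\|_2\Big).$$

*(b) If $\|y\|_2<\infty$, then for a fixed $T$,*
$$\|y-f_T\|_2\le C\Big(\inf_{f\in\mathcal F_r}\|y-f\|_2+2^{-T}\|y\|_2\Big).$$

*Proof.* (a) By Markov's inequality, $|y-f^\star(x)|$ exceeds $\nu=(\frac2\beta\mathbb E|y-f^\star(x)|^l)^{1/l}$ with probability at most $\beta/2$. Hoeffding's inequality gives $\mathrm{qt}_\beta(\eta)\le\nu$ except with probability $e^{-\beta^2n/2}$, which is at most $0.01$ for large $C$. Apply Theorem 4.

(b) Choose $f^\star$ that attains the infimum up to $2^{-T}\|y\|_2$. Then $\|f^\star\|_2\le3\|y\|_2$. Apply (a) with $l=2$ and use the triangle inequality. $\square$

### 3.6 Sample Size versus Running Time

The linear sample size cannot be improved, even for $k=p=1$ and without noise. Take $f^\star=\sum_iw_i\phi_1(x_i)$ with $w\sim N(0,I_d)$. Given $n<d$ samples, $w$ remains standard Gaussian along a subspace of dimension at least $d-n$. Every estimator $\hat f$ therefore satisfies
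$$\mathbb E\|\hat f-f^\star\|_2^2\ge(1-n/d)\,\mathbb E\|f^\star\|_2^2 .$$

The noise term in (1.2) is also necessary, up to its constant. The target $f^\star$ with $\eta_j\equiv\nu$ produces the same data as the target $f^\star+\nu$ without noise.

The evidence concerning time is conditional. On the hypercube, every junta on $p$ variables has rank and degree at most $p$. A parity of $p$ variables even has rank one, since it is a function of their sum, which takes $p+1$ values. A version of Theorem 4 with exponent $o(p)$ would thus learn $p$-juntas in time $d^{o(p)}$. Already for $k=1$, it would learn $p$-sparse parities at noise rate $\beta/2$ in that time. No such algorithm is known for either problem [17, 21].

## 4 Concluding Remarks

Low-rank polynomials can be learned from $O(d)$ samples in polynomial time on the hypercube and under every i.i.d. product law with finite moments. On the hypercube, the presence of juntas affects the exponent of the running time but not the order of the sample size.

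Several questions remain. Our constants come from a compactness argument and an enumeration, so the algorithm is not practical, and the best dependence on $k$ and $p$ is unknown. The output lies in $\mathcal F_{r'}$ and need not have rank $k$. The marginal law is assumed known. Finally, for independent centered noise, we have not determined how fast an efficient estimator can drive the error to zero as $n/d$ grows.

## Appendix A: Gaussian Approximation

For $w\in\mathbb R^{d\ell}$, put
$$e_q(w)=\sum_{|S|=q}X_S\prod_{\iota\in S}w_\iota .$$
Define the Hermite polynomials with variance parameter $v$ by $\sum_qH_q(z;v)t^q/q!=e^{tz-vt^2/2}$. As before, $o(1)$ refers to $\tau\to0$ and is uniform in $d$ and $\Delta$.

**Lemma 1.** *If $\|w\|\le C_0$ and $\max_\iota|w_\iota|\le\theta$, then*
$$\big\|q!\,e_q(w)-H_q(w^\top X;\|w\|^2)\big\|_2\le C(q,C_0)\,\theta .$$

*Proof.* Let $\xi_i=\sum_aw_{(i,a)}X_{(i,a)}$ and $\pi_j=\sum_i\xi_i^j$. Then $e_q(w)$ is the $q$-th elementary symmetric polynomial in the $\xi_i$. Newton's identities state that, as formal series,
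$$\sum_qe_q(w)t^q=\exp\big(\pi_1t-\pi_2t^2/2+\pi_3t^3/3-\cdots\big).$$
The difference in the lemma is therefore a fixed polynomial in $\pi_1$, $\|w\|^2$, $\pi_2-\|w\|^2,\pi_3,\dots,\pi_q$. Each of its monomials contains $\pi_2-\|w\|^2$ or some $\pi_j$ with $j\ge3$.

By independence, $\|\pi_2-\|w\|^2\|_2^2\le\sum_i\mathbb E\xi_i^4=O(\theta^2)$. For $j\ge3$, we have $\|\pi_j\|_2\le\sum_i\|\xi_i\|_{2j}^j=O(\theta)$. Hölder's inequality and Proposition 1 finish the proof. $\square$

The next lemma measures the influence of a site on the whole space $\mathcal F(W)$, and not on the single function $\Delta$. This is what keeps the coefficients bounded.

**Lemma 2.** *Let $\Delta\in\mathcal F_r$, $\|\Delta\|_2\le1$ and $\tau\in(0,\frac12]$. There exist:*

- *a set $B$ of at most $ps_0/\tau$ sites;*
- *a matrix $U$ with $s\le s_0$ orthonormal columns in $\mathbb R^{\bar B}$ and rows of norm at most $\sqrt2\,\tau^{1/4}$;*
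- *on an enlarged probability space, $G\sim N(0,I_s)$ with $(x_{\bar B},G)$ independent of $x_B$;*
- *functions $c_\alpha\in\mathcal M$ of $x_B$, with $\|c_\alpha\|_2\le C$ independently of $\tau$,*

*such that $U^\top X-G$ and $\Delta-\sum_{|\alpha|\le p}c_\alpha\mathsf h_\alpha(G)$ are $o(1)$ in every fixed $L_q$.*

*Proof.* Let $\Delta\in\mathcal P:=\mathcal F(W)$, so that $(\dim\mathcal P)^2\le s_0$. Let $\mathbb E_i$ denote averaging over $x_i$. For an orthonormal basis $(g_b)$ of $\mathcal P$, put
$$\mathrm{Inf}_i=\sum_b\|g_b-\mathbb E_ig_b\|_2^2 .$$
Then $\sum_i\mathrm{Inf}_i\le ps_0$, so $B=\{i:\mathrm{Inf}_i>\tau\}$ has the required size. For $i\notin B$ and $g\in\mathcal P$, we have
$$\|\mathbb E_ig\|_2^2\ge\tfrac12\|g\|_2^2.\tag{A.1}$$

For a feature $\iota$ with site $i$, define $D_\iota g=\mathbb E_i[X_\iota g]$. If $g\in\mathcal P$ has tensors $F_q$, then $D_\iota g=\mathbb E_ig'$, where $g'\in\mathcal P$ has tensors $F_{q+1}(\iota,\cdot)$. For $i\notin B$, (A.1) shows that $g'$ is uniquely determined by $g$. We obtain linear operators $L_\iota:\mathcal P\to\mathcal P$ with
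$$D_\iota=\mathbb E_iL_\iota\ \text{ on }\mathcal P,\qquad\sum_a\|L_{(i,a)}\|_F^2\le2\,\mathrm{Inf}_i\le2\tau .$$
The operators $D_\iota$ and $\mathbb E_{i'}$ commute when their sites differ. Hence, for $S=\{\iota_1,\dots,\iota_q\}$ with $\underline S\subseteq\bar B$, listed in any order,
$$\mathbb E[X_S\Delta\mid x_B]=\mathbb E[L_{\iota_1}\cdots L_{\iota_q}\Delta\mid x_B].\tag{A.2}$$

The operators on $\mathcal P$ form a Euclidean space of dimension at most $s_0$ under the Frobenius inner product. On this space, consider the symmetrization of the multilinear map
$$(N_1,\dots,N_q)\mapsto\mathbb E[N_1\cdots N_q\Delta\mid x_B].$$
Its values are functions of $x_B$ in $\mathcal M$, with $L_2$ norm at most $\prod_v\|N_v\|_F$. Symmetric tensors are spanned by powers of unit vectors. So this map equals $\sum_lc_{q,l}(x_B)\,\omega_l^{\otimes q}$, for a fixed finite family of unit vectors $\omega_l$ and functions $c_{q,l}\in\mathcal M$ of bounded norm.

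Let $Y$ be the matrix whose row $\iota$ is $L_\iota$ at sites outside $B$, and zero at sites in $B$. Expanding $\Delta$ in the variables outside $B$ and using (A.2), we get the exact identity
$$\Delta=\sum_{q\le p}\sum_lc_{q,l}(x_B)\,e_q(Y\omega_l).$$
Here $\|Y\|_F^2\le2ps_0$, and the rows of $Y$ have norm at most $\sqrt{2\tau}$. By Lemma 1, $\Delta$ is within $O(\sqrt\tau)$ in $L_2$ of a polynomial of degree at most $p$ in $Y^\top X$. Its coefficients are functions of $x_B$ in $\mathcal M$ with bounded norm.

Let $U$ collect the left singular vectors of $Y$ with singular value at least $\tau^{1/4}$. Its rows satisfy the stated bound, and $\|Y-UU^\top Y\|\le\tau^{1/4}$. The vector $U^\top X$ is isotropic and is a sum of independent terms, one for each site outside $B$. Their third absolute moments sum to $O(\tau^{1/4})$.

By Lyapunov's central limit theorem and equality of second moments, the 2-Wasserstein distance from $U^\top X$ to $N(0,I_s)$ tends to zero. This holds along every sequence of instances with $\tau\to0$, and is therefore uniform. We can thus couple $G$ to $x_{\bar B}$, independently of $x_B$, so that $U^\top X-G$ is $o(1)$ in $L_2$.

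Finally replace $Y^\top X$ by $Y^\top UG$ in the polynomial above, and expand in the Hermite basis. All variables involved have bounded moments of each fixed order. Interpolation and Hölder's inequality give both approximations in every fixed $L_q$. $\square$

**Lemma 3.** *In the setting of Lemma 2, let $\Psi:\mathbb R^s\to[0,1]$ be locally Lipschitz with $\mathbb E\|\nabla\Psi(G)\|^2\le C_0$. Put $A=\mathbb E[\Psi(G)(GG^\top-I)]$. Then $\|M(\Psi(G))-UAU^\top\|_F=o(1)$, uniformly over such $\Psi$.*

*Proof.* Let $\Psi=\sum_q\Psi_q$ be the Hermite decomposition. Since $\sum_qq\|\Psi_q\|_2^2\le C_0$, the components of degree above $D$ have total norm at most $\sqrt{C_0/D}$.

For $q\le D$, the component $\Psi_q$ is a combination of a fixed finite family of functions $H_q(\omega^\top G;1)$ with $\|\omega\|=1$. The coefficients are bounded in terms of $D$. By Lemmas 1 and 2, each such function is within $o(1)$ in $L_2$ of $q!\,e_q(U\omega)$. Moreover, $M(e_q(U\omega))=0$ unless $q=2$.

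Write $A=\sum_l\lambda_l\omega_l\omega_l^\top$. Then $\Psi_2=\frac12\sum_l\lambda_lH_2(\omega_l^\top G;1)$. The matrix $M(\sum_l\lambda_le_2(U\omega_l))$ is $UAU^\top$ with its same-site blocks removed. Those blocks have total Frobenius norm $o(1)$, because the rows of $U$ are small.

By (2.1), the error is at most $\sqrt{2C_0/D}+o(1)$ for each fixed $D$. Letting $D$ grow proves the lemma. $\square$

## Appendix B: Technical Lemmas

**Lemma 4.** *For every $r$ there are a constant $K_0$ and an explicit family of $O(d^2)$ colorings $[d]=A_1\cup\dots\cup A_{3p}$ with the following property. From any subspace $W$ of dimension at most $r$, one can compute in $O(d)$ operations a set $B$ of at most $3pr$ sites, such that some coloring in the family admits maps $R_c:\mathbb R^{A_c}\to W|_{\bar B}$ satisfying (3.1).*

*Proof.* Let $w_\iota$ be the rows of a basis matrix of $W$. For a set $A$ of sites, let $W_A$ be the submatrix of rows at those sites, and put $\Sigma(A)=W_A^\top W_A$.

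A finite set in $\mathbb R^r$ contains at most $r$ vectors that express every member with coefficients in $[-2,2]$. Such an approximate barycentric spanner can be found in a bounded number of passes over the set [1]. For $c=1,\dots,3p$ in turn, let $B_c$ be the sites of a spanner of the rows at sites not yet used. Put $B=\bigcup_cB_c$. By Cauchy–Schwarz,
$$\Sigma(\{i\})\preceq4r\ell\,\Sigma(B_c)\qquad\text{for all }i\notin B\text{ and all }c.$$

Let $b\ge(3pr)^2$ be a fixed power of two. Draw $h:[d]\to[b]$ from a pairwise independent uniform hash family of size $O(d^2)$. For a constant $\lambda\ge2b$, set
$$N_c=\Sigma(\bar B)+\lambda\Sigma(B_c),\qquad Z_{i,c}=N_c^{-1/2}\Sigma(\{i\})N_c^{-1/2}\quad(i\notin B),$$
with inverses taken on the range of $N_c$. Then $\|Z_{i,c}\|\le4r\ell/\lambda$ and $\sum_i\operatorname{Tr}Z_{i,c}\le r$. For each bucket $v\in[b]$, pairwise independence gives
$$\mathbb E\Big\|\sum_{i\notin B}\big(\mathbf 1\{h(i)=v\}-\tfrac1b\big)Z_{i,c}\Big\|_F^2\le\frac{4r^2\ell}{\lambda}.$$
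The probability of a collision within $B$ is below $1/2$. For large $\lambda$, Markov's inequality therefore yields an $h$ that is injective on $B$ and makes all these Frobenius norms at most $1/(2b)$.

Merge the buckets into $3p$ colors so that $A_c$ contains $B_c$ and at least one whole bucket. Then
$$\Sigma(A_c\setminus B)\succeq\frac{\Sigma(\bar B)}b-\frac{N_c}{2b},$$
and consequently
$$\Sigma(\bar B)\preceq2b\,\Sigma(A_c\setminus B)+\lambda\Sigma(B_c)\preceq\lambda\Sigma(A_c).$$
Thus $R_c=W_{\bar B}W_{A_c}^{+}$, where $^+$ denotes the pseudoinverse, satisfies (3.1) with $K_0=\sqrt\lambda$. The family consists of all hash functions composed with all maps $[b]\to[3p]$. $\square$

For labels $z\in\mathbb R^n$ and a constant $D$, the *empirical oracle* answers a test $\psi$ with the numbers
$$\frac1n\sum_j\psi(x^{(j)},z_j)\,\mathrm{cl}_D\big(\chi(x^{(j)})\big),\qquad\chi\in\mathcal B,$$
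and with the matrix $\frac1n\sum_j\psi(x^{(j)},z_j)X^{(j)}X^{(j)\top}$, whose same-site blocks are set to zero.

**Lemma 5.** *Fix $r$, $\beta_0>0$ and the parameters of Learn. There are constants $D,\beta,C$ such that, if $n\ge Cd$, the following hold with the probability stated in Theorem 4, simultaneously for all $\Delta\in\mathcal F_r$.*

*(a) If $|z_j-\Delta(x^{(j)})|\le\beta$ for all but $\beta n$ indices, then the empirical oracle is an oracle for $\Delta$.*

*(b) For every $v\ge0$, the empirical frequencies of $\{|\Delta|\ge v\}$ and $\{|\Delta|>v\}$ are within $\beta_0/2$ of their probabilities.*

*The conclusions remain true if $\beta$ is decreased.*

*Proof.* Put $L=\tau^{-2}$. For a unit vector $w$, let $\zeta_w=(w^\top X)^2$. Consider the functions
$$\psi(x,\Delta(x))\,\mathrm{cl}_D(\chi),\qquad\psi(x,\Delta(x))\min\{\zeta_w,D\},\qquad\min\{\zeta_w,D\},$$
together with the indicators in (b).

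These form a bounded number of families that satisfy the hypotheses of Proposition 3. Indeed, $\Delta$, $V$ and $w$ have $O(d)$ parameters. The same is true of $\chi$ and $\hat m$, since each factor $\phi_a(x_i)$ is a polynomial in a linear form of $x$. The functions $\kappa$ and $\mathrm{cl}$ are piecewise linear.

For a constant $\rho\le\beta_0/2$ chosen below, we work on the event that all these empirical means are within $\rho$ of their expectations and that Proposition 2 holds. This event has the stated probability and gives (b).

Under the assumption of (a), boundedness and the Lipschitz property of the tests give
$$\frac1n\sum_j\big|\psi(x^{(j)},z_j)-\psi(x^{(j)},\Delta(x^{(j)}))\big|\le3L\beta .$$
Since $\mathbb E|\chi-\mathrm{cl}_D(\chi)|\le1/D$, each reported coefficient has error at most
$$3L\beta D+\rho+L/D.$$

For the matrix, Proposition 1 gives $\mathbb E(\zeta_w-D)_+\le C_2/D$. The empirical mean of $\zeta_w$ is at most $1+\rho$, and that of $\min\{\zeta_w,D\}$ is at least $1-C_2/D-\rho$. Subtracting, the empirical mean of $(\zeta_w-D)_+$ is at most $C_2/D+2\rho$.

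Before the same-site blocks are removed, the error of the quadratic form at any unit vector $w$ is therefore at most
$$3L\beta D+\rho+L\big(2C_2/D+2\rho\big).$$
Removing those blocks at most doubles the operator norm of the error. Choose $D$ large, and then $\rho$ and $\beta$ small, so that both displayed error bounds are at most $\gamma/2$. This proves (a). $\square$
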